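\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\that}{\hat\theta}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{argmax}

\title{Conformal Risk Control with Coupled Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional conformal methods work because the first-order condition of a convex calibration problem carries over, in expectation, to a new example. With $d$ parameters and $n$ examples, the error in coverage is of order $d/n$. Existing proofs of this rate need either a single scalar threshold per example, or smoothness and curvature. Neither is available in multiclass segmentation. We show that neither is needed. For every convex Lipschitz loss that is bounded below, we construct a randomized estimator whose expected subgradient at an exchangeable test point has norm $O(d/n)$. This holds in every norm with a universal constant, and it extends to bounded monotone vector fields that are not gradients. The best previous bound at this level of generality was of order $\sqrt{d/n}$. For i.i.d.\ data, the same estimator has error $O(\sqrt{d/n})$ conditionally on its output. Both rates are minimax optimal, and the first is unattainable without monotonicity. We derive conditional guarantees for prediction boxes and for hard multiclass segmentations.
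\end{abstract}

\section{INTRODUCTION}

Conformal prediction \citep{vovk} and conformal risk control \citep{crc} tune a threshold so that the expected loss on a new example meets a target. Their calibration error has order $1/n$ for every distribution, although the risk itself can only be estimated to order $n^{-1/2}$. \citet{gibbs} let the threshold be a linear function of $d$ features, and obtain coverage to order $d/n$ under every reweighting in the span of those features. \citet{blot} carry this approach over to monotone losses and learned embeddings. Their key observation is that a risk constraint is the first-order condition of an optimization problem, whose objective is an antiderivative of the loss.

That observation raises a general question. Is conformal validity a consequence of convexity alone, or does it depend on the ordering of the real line? The existing arguments use the ordering: each example has one threshold, so the unknown test label has a worst case. In multiclass segmentation, which \citet{blot} leave as future work, this fails. Raising the offset of one class takes pixels from the others, no label is worst for all classes, and no output is safe.

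This paper shows that convexity is enough, and that even the antiderivative can be dropped. We give one procedure that attains the rate $d/n$ for every bounded monotone vector field that meets a necessary feasibility condition. It requires no smoothness, curvature, stability, safe output, or bound on the parameter. We also prove that the rate is optimal, that solving the empirical first-order condition does not attain it, and that no procedure attains it for all non-monotone fields.

\subsection{Problem statement}

Let $Z_1,\dots,Z_{n+1}$ be exchangeable, with $Z_i=(X_i,Y_i)$ in the applications. We observe the first $n$ points and choose $\that\in\R^d$. A measurable \emph{residual} $g(\theta,z)\in\R^d$ records by how much the parameter $\theta$ misses $d$ targets on the example $z$. Fix any norm $\|\cdot\|$ on $\R^d$. We assume that, for every $z$,
\begin{enumerate}
\item[(A1)] $\|g(\theta,z)\|\le1$ for all $\theta$;
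\item[(A2)] $\ip{g(\theta,z)-g(\theta',z)}{\theta-\theta'}\ge0$ for all $\theta,\theta'$;
\item[(A3)] $0\in K_z$, where $K_z$ is the closed convex hull of $\{g(\theta,z):\theta\in\R^d\}$.
\end{enumerate}
Assumption (A2) says that $g(\cdot,z)$ is a monotone vector field. Assumption (A3) is necessary for calibration, since $\E g(\that,Z_{n+1})\in K_z$ when all the data equal $z$. All three hold for any measurable choice of subgradients of a convex loss that is bounded below and $1$-Lipschitz in the dual norm $\|\cdot\|_*$.

Our goal is the guarantee
\begin{equation}\label{eq:goal}
\big\|\E\, g(\that,Z_{n+1})\big\|\le C\,\frac dn .
\end{equation}
A guarantee in expectation can sometimes be met by randomizing between useless outputs. We therefore also ask, for i.i.d.\ data, that the mean residual \emph{given} $\that$ have order $\sqrt{d/n}$. Three examples show what \eqref{eq:goal} contains.
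\begin{enumerate}
\item Let $\Phi(x)\in\R^d$ be an embedding and $\ell(z,\cdot)$ a nonincreasing loss. The residual $g(\theta,z)=\Phi(x)\big(\alpha-\ell(z,\Phi(x)^\top\theta)\big)$ gives the scalar setting of \citet{gibbs} and \citet{blot}.
\item A prediction box has one threshold for each face, and all of them may depend on $\Phi(x)$. Then \eqref{eq:goal} controls the joint miscoverage and its division among the faces (Section~\ref{sec:box}).
\item A segmentation model gives each pixel one class, after its logits are shifted by functions of a pixel embedding. Then \eqref{eq:goal} balances false positives against false negatives for every class and every weighting of pixels that is linear in the embedding (Section~\ref{sec:seg}).
\end{enumerate}

\subsection*{Related work}

The formulation through first-order conditions is due to \citet{gibbs} and \citet{blot}. Their scalar procedures also satisfy exact one-sided inequalities. Our guarantee is two-sided with an error term, and Theorem~\ref{thm:lower} shows that this term cannot be removed under (A1)--(A3). \citet{duchi} bounds the sample-conditional error of quantile regression. Other approaches to several risks or overlapping groups include \citet{zhang}, \citet{joshi} and \citet{aldirawi}.

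Two recent lines of work are closest to ours. \citet[Proposition 7 and Corollary 5]{nonmono} bounds the expected test gradient of regularized empirical risk minimization. That bound has order $1/n$ times a ratio of smoothness to strong convexity, plus a regularization bias, so it is not uniform over convex losses. \citet{adsa,adsb} study stationarity in stochastic convex problems and variational inequalities without such assumptions. They show that sample average minimization can fail, and that a \emph{random tilt} achieves a residual of order $\sqrt{d/n}$. To our knowledge, this was also the best general bound on the left side of \eqref{eq:goal}. We use random tilts as well, and the Euclidean $\sqrt{d/n}$ rate should be credited to them. Our contribution is the rate $d/n$, together with the self-normalized analysis of tilts that it requires.

Several other ideas are borrowed. Random linear perturbations go back at least to \citet{chaudhuri}. Feeding past errors into later targets is the mechanism of approachability \citep{blackwell}, herding \citep{gelfand}, adaptive conformal inference \citep{aci} and gradient equilibrium \citep{geq}. Randomizing over a geometric sequence of corrections resembles the debiasing scheme of \citet{rhee}. Lemma~\ref{lem:info} uses the paired-sample viewpoint of \citet{steinke}.

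\section{THEORY}

Throughout, $C$ denotes a universal constant that may change from line to line, and $a\lesssim b$ means $a\le Cb$. The closed unit balls of $\|\cdot\|$ and $\|\cdot\|_*$ are $\BB$ and $U$, and $|\cdot|$ is the Euclidean norm.

\subsection{Background}

Suppose that $\theta^*$ is a symmetric solution of $\sum_{i\le n+1}g(\theta,Z_i)=0$. Exchangeability gives $\E g(\theta^*,Z_{n+1})=0$, but $\theta^*$ depends on the test label. In the scalar setting one imputes the largest possible test loss, which can only raise the test threshold. With coupled thresholds there is no such comparison. One might hope that simply omitting the test point costs $O(d/n)$. This is false even when the residual is a sum of two scalar terms.

\begin{proposition}\label{prop:plugin}
For every large $n$, there are a residual satisfying (A1)--(A3) in $(\R^2,\|\cdot\|_\infty)$ and an i.i.d.\ law for which $\sum_{i\le n}g(\theta,Z_i)=0$ is always solvable, and every solution $\that$ has $\|\E g(\that,Z_{n+1})\|_\infty\gtrsim n^{-1/2}$.
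\end{proposition}

\begin{proof}
Let $z$ be uniform on $\{\pm1\}$, let $\phi$ clip its argument to $[-1,1]$, and put $\epsilon=n^{-1/2}$ and $v_z=(-\epsilon z,1)$. Define
\[
3g(\theta,z)=(\phi(\theta_1)-z)\,(1,0)+\phi(n\ip{v_z}{\theta})\,v_z .
\]
This is the gradient of a convex function, and it vanishes at $(z,\epsilon)$. If both values of $z$ occur in the sample, the empirical objective is coercive. A root therefore always exists.

Write $\phi(n\ip{v_z}\theta)=s-zw$, where $s$ and $w$ depend only on $\theta$. If $w\ne0$, it has the sign of $\theta_1$. The second coordinate of $3g$ has population mean $s$. With $\bar z$ the sample mean, the empirical equations are
\[
s=\bar z w,\qquad \phi(\theta_1)+\epsilon(1-\bar z^2)w=\bar z .
\]
The second equation gives $\bar zw\ge0$, so $s\ge0$ at every root. If $|\bar z|\le\epsilon\le1/2$, there is a root with $\theta_1=\bar z/(2-\bar z^2)$ and $w=\sqrt n\,\theta_1$. No clipping occurs near it, because $|s|+|w|\le6/7$. It is thus isolated, and by convexity it is unique. There $s\ge\sqrt n\,\bar z^2/2$. Hence $\E s\ge\E[n\bar z^2\ind{n\bar z^2\le1}]/(2\sqrt n)$, and the central limit theorem finishes the proof.
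\end{proof}

A single random tilt does not solve the problem either. If $g(\theta,z)=1/(1+e^{-\theta})$ and we solve $g+\gamma\theta=b$ with $|b|<1$, the residual tends to $\max(b,0)$ as $\gamma\downarrow0$. A symmetric tilt of size $n^{-1/2}$ thus leaves a bias of that size.

Our plan is to measure the error of a fit on fresh data, and then to fit again with the opposite error as the target. The obstacle is that the opposite error may be unattainable, for instance in a direction that involves only rare examples. The attainable targets are described by the support functions
\[
h_z(u)=\max_{v\in K_z}\ip vu\in[0,\|u\|_*]
\]
and the following standard property of monotone maps.

\begin{lemma}\label{lem:range}
For a bounded monotone $f:\R^d\to\R^d$, let $K_f$ be the closed convex hull of its range.
\begin{enumerate}
\item[(i)] If $\xi$ is standard Gaussian and $\rho>0$, then $f^\rho(\theta)=\E f(\theta+\rho\xi)$ is smooth and monotone, and $K_{f^\rho}=K_f$.
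\item[(ii)] If $f_1,\dots,f_r$ are bounded, monotone and continuous, every interior point of $\sum_iK_{f_i}$ is a value of $\sum_if_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $h_f$ be the support function of $K_f$. Choose finitely many $\theta_i$ whose images form an $\epsilon$-net of the range. Monotonicity gives $\ip{f(\theta)}\theta\ge\ip{f(\theta_i)}\theta+\ip{f(\theta)-f(\theta_i)}{\theta_i}$. Maximizing over $i$, we find a finite $M_\epsilon$ with
\begin{equation}\label{eq:coercive}
\ip{f(\theta)}\theta\ge h_f(\theta)-\epsilon|\theta|-M_\epsilon\quad\text{for all }\theta.
\end{equation}
It follows that $\ip{f(su+\rho\xi)}u\to h_f(u)$ as $s\to\infty$. Dominated convergence gives $K_{f^\rho}\supseteq K_f$, and the rest of (i) is immediate. For an interior point $y$ in (ii), summing \eqref{eq:coercive} with small $\epsilon$ shows that $\ip{\sum_if_i(\theta)-y}\theta>0$ on a large sphere. Brouwer's theorem then provides a root.
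\end{proof}

By part (i), we may replace $g$ with $g^\rho$ and deploy $\that+\rho\xi$ in place of $\that$. This breaks ties at random. No bound below depends on $\rho$, so it can be arbitrarily small. \emph{From now on $g$ is continuously differentiable in $\theta$; for any other residual, the guarantees are averaged over this jitter.}

\subsection{Main results}

For a set $S$ of indices, write
\[
G_S(\theta)=\frac1{|S|}\sum_{i\in S}g(\theta,Z_i),\qquad K_S=\frac1{|S|}\sum_{i\in S}K_{Z_i},\qquad h_S=\frac1{|S|}\sum_{i\in S}h_{Z_i}.
\]
Thus $h_S$ is the support function of $K_S$. As a regularizer we use $J(\theta)=\nabla\log\int_\BB e^{\ip\theta v}dv$. It is smooth, its Jacobian is positive definite, and $K_J=\BB$.

Let $n\ge4$ and let $T$ be the largest integer with $2T(T+1)\le n$. For $k\le T$, put
\[
m_k=\Big\lfloor\frac n{2k(k+1)}\Big\rfloor,\qquad \delta_k=\frac d{m_k}.
\]
Since $\sum_k2m_k\le n$, we can fix disjoint sets $A_1,B_1,\dots,A_T,B_T\subseteq\{1,\dots,n\}$ with $|A_k|=|B_k|=m_k$. Starting from the target $\tau_1=0$, round $k=1,\dots,T$ has four steps.
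\begin{enumerate}
\item \emph{Project.} Let $c_k$ be a point of $\frac12K_{A_k}$ nearest to $\tau_k$ in $\|\cdot\|$, with ties broken by least Euclidean norm.
\item \emph{Tilt.} Draw $b_k$ uniformly from the convex body
\[
Q_{A_k}=\Big\{v:\ |\ip vu|\le\tfrac12\sqrt{\delta_k\big(h_{A_k}(u)+\delta_k\big)}\ \text{ for all }u\in U\Big\}.
\]
\item \emph{Fit.} Let $\theta_k$ solve $G_{A_k}(\theta)+\delta_kJ(\theta)=c_k+b_k$.
\item \emph{Audit.} Set $\tau_{k+1}=-2\big(G_{B_k}(\theta_k)-c_k\big)$.
\end{enumerate}
The output is $\that=\theta_\kappa$, where $\kappa\in\{1,\dots,T\}$ is drawn independently with $\PP(\kappa=k)\propto2^{-k}$.

The fit is well defined. If $\|u\|_*=1$, then $\ip{c_k+b_k}u\le h_{A_k}(u)+\delta_k/2$. So $c_k+b_k$ is interior to $K_{A_k}+\delta_k\BB$, and Lemma~\ref{lem:range}(ii) gives a solution. It is unique because $J$ is strictly monotone. If $\kappa$ is drawn first, fewer than two rounds are needed on average, and nothing is refitted at test time.

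\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{enumerate}
\item[(a)] If $Z_1,\dots,Z_{n+1}$ are exchangeable, then $\|\E\,g(\that,Z_{n+1})\|\le Cd/n$.
\item[(b)] If they are i.i.d., put $G(\theta)=\E g(\theta,Z_1)$ and $h(u)=\E h_{Z_1}(u)$. Then, with $0/0=0$,
\[
\E\sup_{u\in U}\frac{\ip{G(\that)}u^2}{h(u)+|\ip{G(\that)}u|}\le C\,\frac dn,
\qquad\text{and in particular}\qquad \E\|G(\that)\|^2\le C\,\frac dn .
\]
\end{enumerate}
\end{theorem}

We treat both parts at once. In (b), let $P$ be the common law. In (a), permute the data uniformly at random, condition on the unpermuted data, and let $P$ be their empirical law; it suffices to prove the bound conditionally. In both cases the data are exchangeable, and each block is a sample from $P$, drawn independently or without replacement. Put $h(u)=\int h_z(u)\,dP(z)$ and
\[
D(v)=\sup_{u\in U}\frac{\ip vu^2}{h(u)+|\ip vu|}.
\]
This function charges an error quadratically in directions where there is room to correct it, and linearly where there is not. The central fact is that a round contracts $D$, although it doubles the error that it feeds back.

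\begin{proposition}\label{prop:round}
For every $k\le T$,
\[
\E\|c_k-\tau_k\|\le2\,\E D(\tau_k)+C\delta_k,\qquad \E D(\tau_{k+1})\le\tfrac12\,\E D(\tau_k)+C\delta_k .
\]
\end{proposition}

The proof is in Section~\ref{sec:round}. We use three elementary properties of $D$.
\begin{enumerate}
\item[(D1)] $D$ is convex and even, $D(v)\le\|v\|$, and $D(v_1+\dots+v_r)\le r\sum_iD(v_i)$.
\item[(D2)] $|\ip vu|\le\sqrt{D(v)h(u)}+D(v)$ for all $u\in U$.
\item[(D3)] If $a,b\ge0$ and $|\ip vu|\le\sqrt{a\,h(u)}+b$ for all $u\in U$, then $D(v)\le a+2b$.
\end{enumerate}
For (D1), the map $s\mapsto s^2/(h+|s|)$ is convex, even, at most $|s|$, and grows by a factor of at most $r^2$ when $s$ is multiplied by $r\ge1$. For (D2), solve $s^2\le D(v)(h+s)$ for $s=|\ip vu|$. For (D3), either $s\le b$ or $(s-b)^2\le ah$, and in both cases $s^2\le ah+2bs$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tau_1=0$ and $\delta_k$ is nondecreasing, Proposition~\ref{prop:round} and induction give
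\begin{equation}\label{eq:induction}
\E D(\tau_k)+\E D(\tau_{k+1})+\E\|c_k-\tau_k\|\lesssim\delta_k .
\end{equation}
Also $\delta_k\le4k(k+1)d/n$, so $\sum_k2^{-k}\delta_k\le32d/n$.

The parameter $\theta_k$ uses neither the block $B_k$ nor the test point. By exchangeability, $\E g(\theta_k,Z_{n+1})=\E G_{B_k}(\theta_k)$. Because $G_{B_k}(\theta_k)=c_k-\tau_{k+1}/2$, the weighted sum telescopes:
\[
(1-2^{-T})\,\E g(\that,Z_{n+1})=\sum_{k=1}^T2^{-k}\,\E[c_k-\tau_k]-2^{-T-1}\,\E\tau_{T+1}.
\]
The sum has norm $O(d/n)$ by \eqref{eq:induction}. The last term has norm $O(1/n)$, since $\|\tau_{T+1}\|\le3$ and $n<2(T+1)(T+2)\le6\cdot2^T$. This proves (a).

For i.i.d.\ data, $\E[G_{B_k}(\theta_k)\mid\theta_k]=G(\theta_k)$. Jensen's inequality, (D1) and \eqref{eq:induction} give
\[
\E D(G(\theta_k))\le\E D\big(\tau_k+(c_k-\tau_k)-\tau_{k+1}/2\big)\lesssim\delta_k .
\]
Averaging over $\kappa$ proves the first bound in (b). The second follows from $h\le1$ on $U$ and $\|G\|\le1$.
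\end{proof}

\subsection{Analysis of one round}\label{sec:round}

The empirical field $G_S$ need not be uniformly close to its mean. Its range is better behaved, as the first lemma shows.

\begin{lemma}\label{lem:chain}
For a block $S$ of size $m$, let $t_S=\sup_{u\in U}\{|h_S(u)-h(u)|-h(u)/2\}$. Then $t_S\ge0$ and $\E t_S\lesssim d/m$.
\end{lemma}

\begin{proof}
Taking $u=0$ shows that $t_S\ge0$. Each $h_z$ is nonnegative and $1$-Lipschitz for $\|\cdot\|_*$. For $j\ge1$, cover $U$ by at most $(3\cdot2^j)^d$ closed balls of radius $2^{-j}$. In the intersection of each ball with $U$, select a minimizer of $h$. Given $u\in U$, let $u_j$ be the point selected in a ball containing $u$, and let $u_0=0$. Then $h(u_j)\le h(u)$ and $\|u_j-u\|_*\le2^{1-j}$.

The increments $\varphi_j(z)=h_z(u_j)-h_z(u_{j-1})$ sum to $h_z(u)$. They satisfy $|\varphi_j|\le\beta_j:=6\cdot2^{-j}$ and $P|\varphi_j|\le2h(u)$. As $u$ varies, there are at most $e^{4jd}$ increments at level $j$. Put $\epsilon_j=2^{-j/2}/10$ and write $P_S$ for the average over $S$. For each increment $\varphi$ at level $j$, Bernstein's inequality gives, with probability at least $1-2e^{-s}$,
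\[
|P_S\varphi-P\varphi|\le\sqrt{\frac{2\beta_jP|\varphi|\,s}m}+\frac{2\beta_js}m\le\epsilon_jP|\varphi|+\frac{3\beta_js}{\epsilon_jm}.
\]
This also holds without replacement, because the moment generating function of the sum is then no larger \citep[Theorem 4]{hoeffding}. By a union bound and integration over $s$, the variable $M_j=\max_\varphi(|P_S\varphi-P\varphi|-\epsilon_jP|\varphi|)_+$ has $\E M_j\lesssim j2^{-j/2}d/m$. Since $\sum_j2\epsilon_j<1/2$, we have $t_S\le\sum_jM_j$.
\end{proof}

The second lemma limits how much the root of a tilted equation can depend on a random split of the data. It relies on uniqueness of the root, and involves no bound on any derivative.

\begin{lemma}\label{lem:info}
For $\sigma\in\{\pm1\}^m$, let $F_\sigma:\R^d\to\R^d$ be bounded, injective, continuously differentiable and affine in $\sigma$, with $p(\sigma,\theta):=\det\nabla F_\sigma(\theta)>0$. Let $\Pi_\theta$ be a measurable family of orthogonal projections of $\R^m$ of rank at most $d$, and put $\chi(\sigma,\theta)=|\Pi_\theta\sigma|^2$.

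Let $\sigma$ be uniform. Suppose that, given $\sigma$, the random point $\vartheta$ makes $F_\sigma(\vartheta)$ uniform on a set of volume $V_\sigma>0$. Given $(\sigma,\vartheta)$, draw $\sigma'$ with probabilities proportional to $p(\sigma',\vartheta)$. Then $\E\chi(\sigma',\vartheta)\le10d$, and for every positive continuous probability density $\psi$ on $\R^d$,
\[
\E\chi(\sigma,\vartheta)\le10d+8\,\E\log\frac1{V_\sigma\,\psi(F_{\sigma'}(\vartheta))}.
\]
\end{lemma}

\begin{proof}
Fix $\theta$, write $\E_\sigma$ for the uniform average, and let $\bar p(\theta)=\E_\sigma p(\sigma,\theta)$. A polynomial $f$ of degree at most $d$ on the cube satisfies $\|f\|_2\le e^d\|f\|_1$ \citep[Theorem 9.22]{odonnell}. The determinant is such a polynomial and is positive, so $\|p(\cdot,\theta)\|_2\le e^d\bar p(\theta)$. For a standard Gaussian $\gamma\in\R^m$,
\[
\E_\sigma e^{\chi(\sigma,\theta)/4}=\E_\gamma\E_\sigma e^{\ip{\Pi_\theta\gamma}\sigma/\sqrt2}\le\E_\gamma e^{|\Pi_\theta\gamma|^2/4}\le2^{d/2}.
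\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tilted}
\E_\sigma\Big[\frac{p(\sigma,\theta)}{\bar p(\theta)}\,e^{\chi(\sigma,\theta)/8}\Big]\le e^d2^{d/4}\le e^{10d/8}.
\end{equation}
Jensen's inequality gives the first claim.

By a change of variables, the triple $(\sigma,\sigma',\vartheta)$ has density at most $p(\sigma,\theta)p(\sigma',\theta)/(V_\sigma\bar p(\theta))$, relative to the uniform laws on the cubes and Lebesgue measure. Using \eqref{eq:tilted} and then the injectivity of $F_{\sigma'}$,
\[
\E\Big[V_\sigma\,e^{\chi(\sigma,\vartheta)/8}\,\psi(F_{\sigma'}(\vartheta))\Big]
\le e^{10d/8}\,\E_{\sigma'}\!\int\psi(F_{\sigma'}(\theta))\,p(\sigma',\theta)\,d\theta\le e^{10d/8}.
\]
Jensen's inequality gives the second claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Drop the index $k$ and write $\vartheta=\theta_k$. Put $t=\max(t_A,t_B)$ and $R=D(\tau)+t+\delta$. By Lemma~\ref{lem:chain}, $\E t\lesssim\delta$. On $U$, both $h_A$ and $h_B$ lie between $h/2-t$ and $3h/2+t$.

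\medskip\noindent\emph{Step 1: the target and the tilt.}
By duality, (D2), and $\sqrt{D(\tau)h}\le D(\tau)+h/4$,
\[
\|c-\tau\|=\sup_{u\in U}\{\ip\tau u-h_A(u)/2\}\le2D(\tau)+t/2 .
\]
This proves the first assertion. Next, $|\ip bu|\le\sqrt{\delta h(u)}+(t+\delta)/2$ on $U$, so (D3) gives $D(b)\le2\delta+t$. Since $G_A(\vartheta)=c+b-\delta J(\vartheta)$, (D1) yields
\begin{equation}\label{eq:GA}
D(G_A(\vartheta))\lesssim R .
\end{equation}
The set $Q=\{v:D(v)\le\delta\}$ is a symmetric convex body: it contains $\delta\BB$, and it is bounded because $h\le1$ on $U$. For $v\in Q$ and $u\in U$, (D2) gives
\[
|\ip vu|\le\sqrt{2\delta(h(u)+\delta)}\le2\sqrt{1+t/\delta}\,\sqrt{\delta(h_A(u)+\delta)} .
\]
Hence $Q\subseteq4\sqrt{1+t/\delta}\;Q_A$. As $d/\delta=m$,
\begin{equation}\label{eq:vol}
\log\frac{\vol Q}{\vol Q_A}\le d\log4+\frac{mt}2 .
\end{equation}

\medskip\noindent\emph{Step 2: the noise is bounded by the room for correction.}
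Pair the points of $A$ with those of $B$. Before running the round, swap the $j$th pair when $\sigma_j=-1$, where $\sigma$ is an independent uniform sign vector. This leaves $\tau$ unchanged and preserves the joint law. Given the unswapped data, $H=G_A+G_B$ does not depend on $\sigma$, and
\[
W_\sigma:=G_B-G_A=\frac1m\sum_{j=1}^m\sigma_j\Delta_j,\qquad F_\sigma:=G_A+\delta J=\frac{H-W_\sigma}2+\delta J .
\]
Here $\Delta_j(\theta)$ is the difference of the two residuals in the $j$th unswapped pair. Let $\Pi_\theta$ project onto $\{(\ip{\Delta_j(\theta)}u)_{j\le m}:u\in\R^d\}$, and define $\chi$ as in Lemma~\ref{lem:info}.

Fix $\theta$ and $u\in U$, and put $a_i=\ip{g(\theta,Z_i)}u$. By (A1) and (A3),
\[
a_i^2\le|a_i|=2(a_i)_+-a_i\le2h_{Z_i}(u)-a_i .
\]
Summing over both blocks and using (D2),
\[
\frac1m\sum_{i\in A\cup B}a_i^2\le6h(u)+4t+|\ip{H(\theta)}u|\le7h(u)+4t+2D(H(\theta)).
\]
For every sign vector $s$, the Cauchy--Schwarz inequality now gives
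\[
\ip{W_s(\theta)}u^2\le\frac{\chi(s,\theta)}{m^2}\sum_j\ip{\Delta_j(\theta)}u^2\le\frac{2\chi(s,\theta)}m\big(7h(u)+4t+2D(H(\theta))\big).
\]
Apply (D3) and the inequality $4\sqrt{xy}\le\eta y+4x/\eta$. For all $s$, $\theta$ and $\eta\in(0,1]$, we obtain
\begin{equation}\label{eq:W}
D(W_s(\theta))\le\eta\big(D(H(\theta))+2t\big)+\frac{18}\eta\cdot\frac{\chi(s,\theta)}m .
\end{equation}

\medskip\noindent\emph{Step 3: the fit depends little on the split.}
The symmetric part of $\nabla F_\sigma$ is positive definite. So $F_\sigma$ is injective and has a positive Jacobian determinant. Lemma~\ref{lem:info} therefore applies conditionally on $\tau$ and the unswapped data, with $V_\sigma=\vol Q_A$. Draw $\sigma'$ as in that lemma, and put $x=\chi(\sigma,\vartheta)/m$ and $x'=\chi(\sigma',\vartheta)/m$. Then $x\le1$ and $\E x'\le10\delta$.

Evaluate all fields at $\vartheta$. Since $H=2G_A+W_\sigma$, we have $D(H)\le8D(G_A)+2D(W_\sigma)$. Insert \eqref{eq:GA} and \eqref{eq:W} with $\eta=1/4$, and move the term $D(H)/2$ to the left. This gives the first bound below. The second follows from it, (D1), and \eqref{eq:W} with $s=\sigma'$ and $\eta=1$:
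\begin{equation}\label{eq:H}
D(H)\lesssim R+x,\qquad D(F_{\sigma'})\lesssim R+x+x' .
\end{equation}

For $a\in(0,1]$, take $\psi(y)\propto e^{-amD(y)}$. Let $\|\cdot\|_Q$ be the norm with unit ball $Q$. Convexity gives $D(y)\ge\delta(\|y\|_Q-1)$, so
\[
\int e^{-amD(y)}dy\le e^{ad}\int e^{-ad\|y\|_Q}dy=e^{ad}\frac{d!}{(ad)^d}\vol Q\le\Big(\frac ea\Big)^d\vol Q .
\]
Combining Lemma~\ref{lem:info}, \eqref{eq:vol} and \eqref{eq:H},
\begin{align*}
\E x&\le10\delta+8a\,\E D(F_{\sigma'})+8\delta\log(4e/a)+4\,\E t\\
&\le Ca\big(\E D(\tau)+\E x\big)+C\delta\log(4e/a).
\end{align*}
For $a$ below a universal constant, the term $Ca\,\E x$ can be absorbed, and
\begin{equation}\label{eq:x}
\E x\lesssim a\,\E D(\tau)+\delta\log(4e/a).
\end{equation}

\medskip\noindent\emph{Step 4: contraction.}
We have $\tau_{k+1}=-2(W_\sigma+b-\delta J)$. By (D1), \eqref{eq:W}, \eqref{eq:H} and \eqref{eq:x},
\[
\E D(\tau_{k+1})\lesssim\eta\,\E D(\tau)+\delta+\frac{\E x}\eta\lesssim\Big(\eta+\frac a\eta\Big)\E D(\tau)+\frac{\log(4e/a)}\eta\,\delta .
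\]
The parameters $a$ and $\eta$ occur only in the analysis. Take $a=\eta^2$, and let $\eta$ be a universal constant small enough that the coefficient of $\E D(\tau)$ is at most $1/2$.
\end{proof}

\subsection{Lower bounds}

Neither rate in Theorem~\ref{thm:main} can be improved uniformly over norms, and (A2) cannot be dropped.

\begin{theorem}\label{thm:lower}
For every $d$, there is a residual satisfying (A1)--(A3) in the $\ell_1$ norm such that, for every $n$ and every randomized estimator,
\[
\sup_P\|\E g(\that,Z_{n+1})\|_1\ge\frac18\min\Big\{1,\frac dn\Big\},\qquad
\sup_P\E\|G(\that)\|_1\ge\frac1{16}\min\Big\{1,\sqrt{\frac dn}\Big\}.
\]
There is also a residual satisfying (A1) and (A3) in $(\R^2,\|\cdot\|_\infty)$, whose mean has a root under every law, such that every randomized estimator has
\[
\sup_P\|\E g(\that,Z_{n+1})\|_\infty\ge\frac1{32\sqrt n}.
\]
All suprema are over i.i.d.\ laws.
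\end{theorem}

\begin{proof}
Let $z=(j,y)\in\{0,\dots,d\}\times\{0,1\}$, and let $\varsigma$ be the logistic function. Take $g(\theta,z)=(\varsigma(\theta_j)-y)e_j$ for $j\ge1$, and $g=0$ for $j=0$.

For the first bound, give each group $j\ge1$ mass $\pi=1/(2\max\{n,d\})$ and a fixed label $y_j$. The sign of $\varsigma(\theta_j)-y_j$ is constant, so $\|\E g(\that,Z_{n+1})\|_1=\pi\sum_j\E|\varsigma(\that_j)-y_j|$. Draw the labels uniformly at random. Group $j$ is absent from the sample with probability at least $1/2$, and on that event $\that$ is independent of $y_j$. The average of the norm is thus at least $d\pi/4$.

For the second, let $j$ be uniform on $\{1,\dots,d\}$ and $\PP(y=1\mid j)=1/2+\omega_j\gamma$, where $\omega\in\{\pm1\}^d$ and $\gamma=\frac18\min\{1,\sqrt{d/n}\}$. Flipping one sign changes the law of the sample by at most $16\gamma^2n/d\le1/4$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. On average over $\omega$, therefore, $\E|\varsigma(\that_j)-1/2-\omega_j\gamma|\ge\gamma/2$ for every $j$. Averaging over $j$ gives the claim.

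For the third, let $z\in\{\pm1\}$, let $a$ be $\theta_1$ clipped to $[-1,1]$, and take $g(\theta,z)=\frac12(z-a)(1,\sgn a)$. The mean vanishes at $a=\E z$. Consider the two laws with means $\omega\mu$, where $\omega=\pm1$ and $\mu=1/(4\sqrt n)$. Let $\beta$ be the larger of the two values of $\|\E g(\that,Z_{n+1})\|_\infty$. The second and first coordinates give, in turn,
\[
\omega\mu\,\E_\omega\sgn a\ge\E_\omega|a|-2\beta\ge\mu-4\beta .
\]
As above, the two laws of the sample are within $1/2$ in total variation, so $\E_+\sgn a-\E_-\sgn a\le1$. Adding the two inequalities gives $\mu\ge2\mu-8\beta$.
\end{proof}

\section{RESULTS}

We now specialize Theorem~\ref{thm:main} to two prediction tasks. The embedding $\Phi$ takes values in $\R^q$, is bounded, and has linearly independent coordinates. It may be learned on separate data, for example by the forest or network constructions of \citet{blot}. Let $\Lambda$ be the span of its coordinates. With $L$ thresholds, the parameter is a matrix $\theta\in\R^{q\times L}$, so $d=qL$. We use the norm whose dual is $\|u\|_*=2\sup\|u^\top\Phi\|_\infty$, where the supremum is over the arguments of $\Phi$.

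\subsection{Multivariate regression}\label{sec:box}

Given real scores $s_1,\dots,s_L$ and thresholds $\lambda(x)=\theta^\top\Phi(x)$, consider the set
\[
\mathcal C_\theta(x)=\{y:s_k(x,y)\le\lambda_k(x)\text{ for all }k\}.
\]
Signed coordinate residuals give a box. When $y\notin\mathcal C_\theta(x)$, charge the miss to the first index that maximizes $s_k(x,y)-\lambda_k(x)$. Let $\ell_k$ indicate that $k$ is charged, so that $\sum_k\ell_k$ is the miscoverage indicator. Fix budgets $\alpha_k\ge0$ with sum $\alpha\le1$.

\begin{corollary}
For exchangeable data and all $w_1,\dots,w_L\in\Lambda$ bounded by $1$ in absolute value, the test losses satisfy
\[
\sum_{k=1}^L\big|\E[w_k(X_{n+1})(\ell_k-\alpha_k)]\big|\le C\,\frac{qL}n .
\]
For i.i.d.\ data, with $\Gamma$ ranging over groups of positive probability whose indicators lie in $\Lambda$,
\[
\E\sup_{\Gamma,k}\ \PP(X_{n+1}\in\Gamma)\,\big(\E[\ell_k\mid X_{n+1}\in\Gamma,\that]-\alpha_k\big)^2\le C\,\frac{qL}n .
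\]
\end{corollary}

\begin{proof}
The vector $r=(\alpha_k-\ell_k)_k$ is a subgradient of the convex function
\[
\lambda\mapsto\max\{0,s_1-\lambda_1,\dots,s_L-\lambda_L\}+\sum_k\alpha_k\lambda_k ,
\]
and $\|r\|_1\le2$. So $g=\Phi(x)r^\top$ satisfies (A1) and (A2). If $\Phi(x)\neq0$, the vector $(\ell_k)_k$ takes all the values $0,e_1,\dots,e_L$, whose convex hull contains $(\alpha_k)_k$. If $\Phi(x)=0$, then $g=0$. This gives (A3).

For the first bound, pair Theorem~\ref{thm:main}(a) with the matrix $u$ whose $k$th column represents $\pm w_k/2$, with suitable signs. For the second, use Theorem~\ref{thm:main}(b) with one nonzero column, representing $\mathbf 1_\Gamma/2$. The denominator there is at most $\PP(X_{n+1}\in\Gamma)$.
\end{proof}

Taking all the $w_k$ equal controls the weighted joint miscoverage at level $\alpha$ from both sides, with no loss from a union bound.

\subsection{Semantic segmentation}\label{sec:seg}

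Let an image have $M$ pixels with embeddings $\Phi(x,i)$, and let $S(x,y')$ be any real score for labelings $y'\in\{1,\dots,L\}^M$. It may be a sum of logits, or it may include interactions between pixels. With a fixed rule for ties, predict
\[
\hat y_\theta(x)\in\argmax_{y'}\{S(x,y')+\ip\theta{\Psi(x,y')}\},\qquad \Psi(x,y')=\frac1M\sum_{i=1}^M\Phi(x,i)\,e_{y'_i}^\top .
\]
For $w\in\Lambda$, define the weighted false positive and false negative areas of class $k$ on the test image by
\[
\mathrm{FP}_k(w)=\frac1M\sum_iw(x,i)\ind{\hat y_i=k\ne y_i},\qquad
\mathrm{FN}_k(w)=\frac1M\sum_iw(x,i)\ind{y_i=k\ne\hat y_i}.
\]

\begin{corollary}
Suppose the labeled images are exchangeable, with arbitrary dependence among the pixels of an image. For all $w_1,\dots,w_L\in\Lambda$ bounded by $1$ in absolute value,
\[
\sum_{k=1}^L\big|\E\,\mathrm{FP}_k(w_k)-\E\,\mathrm{FN}_k(w_k)\big|\le C\,\frac{qL}n .
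\]
\end{corollary}

\begin{proof}
The residual $g=\Psi(x,\hat y_\theta(x))-\Psi(x,y)$ is a subgradient of a maximum of affine functions of $\theta$, and it has norm at most $1$. Taking $\theta=su$ with $s\to\infty$ shows that $h_z(u)=\max_{y'}\ip{\Psi(x,y')-\Psi(x,y)}u$. This is nonnegative because the true labeling is a candidate, so (A3) holds. Apply Theorem~\ref{thm:main}(a) as in the previous proof.
\end{proof}

The predicted area of each class is thus unbiased to order $qL/n$ under every such weighting, whatever the quality of the model. The same proof applies to any bounded statistics $\Psi$ of any finite structured output. The corollary does not prescribe a recall for each class; with one label per pixel, such targets need not be feasible.

\section{CONCLUSION AND FUTURE WORK}

The $d/n$ rate of conditional conformal calibration does not depend on having a scalar threshold. It holds for every bounded monotone field that can be calibrated on each example separately, and it is compatible with the optimal sample-conditional error. Our results are theoretical: we have not optimized the constants, and the procedure gives up a constant fraction of the data to splitting. It would be useful to find an asymptotically efficient version. The best dependence on $d$ in particular norms also remains open. In the Euclidean norm with $d\le n$, the construction in Theorem~\ref{thm:lower} gives only $\sqrt d/n$, against our upper bound of $d/n$.

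\end{document}
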